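# A Spectral Theory of Barren Plateaus for Deep Problem-Inspired Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lie algebraic theory of barren plateaus gives the loss variance of a deep parametrized circuit once its dynamical Lie algebra (DLA) is known. We ask the inverse question: for which problems does a trainable DLA exist? We consider all circuits whose DLA contains the measured Hamiltonian and which are deep enough to form a 2-design over the associated group. Ancillas are allowed, and the generators may depend on the instance. We prove that the largest variance in this class, normalized by the squared spectral width, is polynomially equivalent to one spectral quantity. It measures how much of the input energy distribution can be shifted by a common gap without leaving the spectrum. We then add arbitrarily weak random local fields, drawn from a density, to any connected two-local Hamiltonian on $n\ge3$ qubits. Almost surely, every circuit in the class whose generators have at most $2^{n-1}$ Pauli terms each has normalized variance at most $2^{-n-1}$, for every input state. Finally, we treat MaxCut with uniform input and generic weights of order one on two-sided expanders of large constant degree $D$. Some mixers avoid a barren plateau, but for every mixer the loss is exponentially concentrated apart from a term of relative range $O(D^{-1/4})$.

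## I. Introduction

A variational quantum algorithm searches for a low-energy state of a Hamiltonian $O$ by adjusting the parameters of a circuit. The search becomes impractical on a barren plateau (BP), where the variance of the energy over the parameters is exponentially small in the system size [1]. A widely used response is to build the circuit from $O$ itself. Examples are the quantum approximate optimization algorithm (QAOA), its variants with other mixers, and the Hamiltonian variational ansatz [2–4].

Ragone et al. [5] and Fontana et al. [6], following a conjecture in Ref. [7], computed the variance of such circuits at large depth. It is governed by the dynamical Lie algebra (DLA), and it is large when the DLA has a small simple ideal that overlaps well with both $O$ and the input state. This turns ansatz design into a search for a suitable Lie algebra containing $O$.

That search has proceeded one family of generators at a time. DLAs have been classified for two-local Pauli chains [8] and for multi-angle QAOA [9]. Mao et al. proved that deep QAOA with the transverse-field mixer has a BP for almost all MaxCut instances [10]. Tsvelikhovskiy et al. proved that the Grover mixer avoids it for a broad class of integer-valued costs [11]. A negative result for one ansatz therefore says little about the next. Theorems on the universality of generic gates [12] do not settle the matter either, because an ansatz is chosen after the problem and can be fine-tuned to it.

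In this work we optimize over all DLAs that contain $O$, in the deep regime of Ref. [5]. Theorem 1 determines the best variance, up to a polynomial, from the spectrum of $O$ and the energy distribution of the input. Theorem 2 shows that for generic interacting Hamiltonians no input state helps, unless some generator has exponentially many terms. Theorem 3 treats generically weighted MaxCut on sparse expanders, where a large variance is attainable, and bounds the energy range that it gives access to. None of these results requires computing a DLA.

## II. Results

### A. Loss function and problem-inspired circuits

Let $O$ be a Hermitian operator on a system of dimension $N$. Write $\Lambda$ for its set of eigenvalues and $\Delta=\max\Lambda-\min\Lambda>0$ for its spectral width. We allow an ancilla of any finite dimension, and we also write $O$ for $O\otimes\mathbb 1$. For a joint input state $\rho$, the loss is

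$$
\ell(\boldsymbol\theta)=\mathrm{Tr}[U(\boldsymbol\theta)\rho\,U(\boldsymbol\theta)^\dagger O],\qquad U(\boldsymbol\theta)=\prod_{l}e^{i\theta_lH_l}.
$$

The DLA $\mathfrak g$ is the real Lie algebra generated by the $iH_l$. We call the circuit *problem-inspired* if $iO\in\mathfrak g$. This holds whenever $O$ is a generator or a linear combination of generators. The generators may depend on $O$ and $\rho$ in any way.

### B. Dynamical Lie algebra

Write $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_k\oplus\mathfrak z$, with simple ideals $\mathfrak g_j$ and center $\mathfrak z$. Let $O_j$ and $\rho_j$ be the Hilbert–Schmidt projections of $O$ and $\rho$ onto $i\mathfrak g_j$. For a problem-inspired circuit the loss splits as

$$
\ell=\text{const}+\sum_j\ell_j(U_j),\qquad \ell_j(U_j)=\mathrm{Tr}[\rho\,U_j^\dagger O_jU_j],\qquad U_j\in G_j=e^{\mathfrak g_j}. \tag{1}
$$

We call the circuit *deep* if it forms a 2-design, so that the $U_j$ can be treated as independent and Haar distributed when computing the variance. Theorem 1 of Ref. [5] then states that the variance of $\ell$ is

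$$
V=\sum_jV_j,\qquad V_j=\mathrm{Var}[\ell_j]=\frac{\mathrm{Tr}[\rho_j^2]\,\mathrm{Tr}[O_j^2]}{\dim\mathfrak g_j}. \tag{2}
$$

A family of $n$-qubit problems and circuits has a BP if $V$ is exponentially small in $n$.

### C. Main result

Let $\rho_S$ be the reduced input state of the system, and let $p(E)$ be the probability that measuring $O$ on it gives $E$. Define

$$
q(\omega)=\sum_{E\in\Lambda:\;E+\omega\in\Lambda}p(E),\qquad
\kappa=\max_{\omega\ne0}\frac{|\omega|}{\Delta}\,q(\omega). \tag{3}
$$

Thus $q(\omega)$ is the weight of the levels that have a partner at distance exactly $\omega$. We call $\kappa\in(0,1]$ the *resonance* of the problem $(\rho_S,O)$. It makes no reference to a circuit.

**Theorem 1.** *Let $O$ and $\rho_S$ be arbitrary.*

*(i) Every deep problem-inspired circuit, with any ancilla and any input whose system marginal is $\rho_S$, satisfies*

$$
V\le\frac{\Delta^2}{4}\sqrt{\kappa\ln(e/\kappa)} . \tag{4}
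$$

*(ii) There are an ancilla of dimension $N+1$ and a Hermitian mixer $M$ such that the deep circuit with generators $O$ and $M$ and input $\rho_S\otimes|0\rangle\langle0|$ has*

$$
V=\frac{\Delta^2}{12}\,\kappa^2 . \tag{5}
$$

The constants do not depend on the dimension of the system, the ancilla or the DLA. Part (i) covers exponentially large DLAs with exponentially many ideals. In part (ii) we do not claim that $M$ can be implemented efficiently.

We say that $O$ has *non-degenerate gaps* if every $\omega\neq0$ equals $E-E'$ for at most one ordered pair in $\Lambda$.

**Corollary 1.** *Consider a family of problems for which $\Delta$ and $1/\Delta$ are polynomially bounded in $n$. All deep problem-inspired circuits have a BP if and only if $\kappa$ is exponentially small. Some such circuit has at least inverse-polynomial variance if and only if $\kappa$ is at least inverse polynomial. If $O$ has non-degenerate gaps, then*

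$$
\tfrac12\max_Ep(E)\le\kappa\le\max_Ep(E). \tag{6}
$$

Without gap degeneracies, then, a trainable circuit exists in this class only when the input already has inverse-polynomial weight on a single eigenspace.

Non-degenerate gaps and small level populations are the standard sufficient conditions for equilibration under $e^{-itO}$ [13]. Conversely, ladder operators of $O$ are a known cause of persistent oscillations [14]. Theorem 1 shows that similar spectral data control the fluctuations of the energy over every dynamical Lie group containing that time evolution.

### D. Generic Hamiltonians

Theorem 1 leaves one option for a Hamiltonian with non-degenerate gaps, namely a warm start close to an eigenstate. We now show that generically this option requires generators with exponentially many terms.

Consider the following families, where $\boldsymbol\sigma_u=(X_u,Y_u,Z_u)$.

- **(a)** $O=H_0+\sum_u\mathbf B_u\cdot\boldsymbol\sigma_u$ on $n\ge3$ qubits. Here $H_0$ is any fixed two-local Hamiltonian whose nonzero two-body Pauli terms form a connected graph on the qubits. The fields $\mathbf B_u\in\mathbb R^3$ are free.
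- **(b)** $O=H_0+\sum_{uv\in\Gamma}J_{uv}Z_uZ_v+\sum_u\mathbf B_u\cdot\boldsymbol\sigma_u$ on $n\ge3$ qubits. Here $H_0$ is any fixed Hermitian operator and $\Gamma$ is a connected graph on the qubits. The $J_{uv}$ and $\mathbf B_u$ are free.
- **(c)** $O$ is a number-conserving fermionic Hamiltonian with free real one- and two-body coefficients. The system is the sector of $\eta$ particles in $n$ modes, with $N=\binom n\eta\ge6$.

Let $K\subset\mathbb C$ be the field generated by the algebraic numbers and the entries of $O$ in the computational (or occupation) basis. The *length* of a generator $H$ is the least $r$ such that

$$
H=\sum_{s=1}^rS_s\otimes Q_s ,
$$

where the system matrices $S_s$ have entries in $K$ and the ancilla operators $Q_s$ are arbitrary. Without an ancilla, the $Q_s$ are arbitrary complex numbers.

A combination of $r$ Pauli strings has length at most $r$, whatever its coefficients and however nonlocal the strings. In family (c) the same holds for $r$ number-conserving monomials. The operator $O$ has length one, as do the Grover mixer $(|+\rangle\langle+|)^{\otimes n}$ and any nested commutator of $O$ with Pauli strings.

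**Theorem 2.** *In each of the families (a)–(c), the following holds for Lebesgue-almost every choice of the free coefficients. For every ancilla, every input state, and every deep problem-inspired circuit whose generators each have length at most $r<N$,*

$$
V\le\frac{\Delta^2}{4(N-r+2)} . \tag{7}
$$

*Moreover, every simple ideal with $O_j\ne0$ has rank at least $N-r$. If there is no ancilla and $r\le N/2$, then either $\mathfrak g$ is abelian or $[\mathfrak g,\mathfrak g]\cong\mathfrak{su}(N')$ with $N'>N-r$.*

The exceptional null set is fixed before the circuit is chosen. The designer may know $O$ exactly, tune every coefficient, and use any number of generators. For qubits and $r\le2^{n-1}$, the variance is still at most $2^{-n-1}\Delta^2$. This applies, for instance, to a Heisenberg or Ising model on any connected graph in arbitrarily weak random fields.

The restriction on $r$ is optimal up to a factor of four. In Methods we give a generator with at most $4N$ Pauli terms for which $V=\Delta^2/12$.

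### E. Weighted MaxCut

Classical costs on sparse graphs are resonant even for generic weights, because the energy change on flipping a spin depends only on its neighbors. Let

$$
O=\sum_{uv\in\Gamma}w_{uv}Z_uZ_v,\qquad 1\le|w_{uv}|\le2,\qquad\rho_S=(|+\rangle\langle+|)^{\otimes n}, \tag{8}
$$

with $\Gamma$ a $D$-regular graph. Flipping one spin gives $\kappa\ge2^{-D}/n$, so at constant $D$ some mixer avoids a BP. The next theorem bounds how much energy can be gained from that signal.

**Theorem 3.** *There is an absolute constant $C$ with the following property. In Eq. (8), let $D\ge64$, let all adjacency eigenvalues of $\Gamma$ but the largest have modulus at most $3\sqrt D$, and let the weights be linearly independent over $\mathbb Q$. For every deep problem-inspired circuit, with arbitrary generators and ancilla, the terms of Eq. (1) can be divided into two groups, $\ell=\mathrm{const}+\ell'+\ell''$, such that*

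$$
\max\ell'-\min\ell'\le\big(CD^{-1/4}+2^{-n/(2D)}\big)\Delta,\qquad
\mathrm{Var}[\ell'']\le2^{-n/(8D)}\Delta^2 . \tag{9}
$$

Random regular graphs of fixed degree satisfy the eigenvalue condition with high probability [15]. Weights drawn from a density are almost surely independent over $\mathbb Q$. At large constant degree, even perfect optimization of $\ell'$ lowers the energy from its mean at initialization by only a small fraction of $\Delta$. The rest of the loss is on a BP.

## III. Discussion

Reference [5] expresses the variance through the dimension of the DLA and the generalized entanglement and locality of $\rho$ and $O$. All three depend on the algebra, so one might hope to make them favorable by choosing it well. Theorem 1 shows how far this freedom extends for algebras that contain $O$. The solvable spin chains and integer costs known to be trainable have highly resonant spectra, and this feature is necessary. By Theorem 2, weak random fields destroy the trainability of any connected two-local model, and retuning generators of subexponential length cannot restore it.

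Since the input and the number of generators are arbitrary, Theorem 2 also covers state preparation noise. It covers coherent errors of length at most $r$ when these are modeled as extra generators, as in Ref. [5].

The results have two limitations. First, they concern the 2-design regime, and we do not bound the depth needed to reach it. The resonance depends on exact coincidences of gaps, whereas a circuit of limited total evolution time cannot resolve arbitrarily small splittings. Shallow circuits can behave very differently [16].

Second, the hypothesis $iO\in\mathfrak g$ is essential. A layer of single-qubit rotations, for example, has a large variance on generic local Hamiltonians and lies outside our class. Variance formulas beyond this hypothesis are available [17], and it would be interesting to optimize them over all algebras that can reach a prescribed energy.

## IV. Methods

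We first evaluate the resonance in several examples and then state the tools behind the theorems. Proofs are in the Supplemental Information. Standard facts about roots and weights can be found in Ref. [18].

### A. Examples of resonant and non-resonant problems

(i) *Free fermions.* Suppose that $O$ has $n$ modes with largest mode energy $\varepsilon$. Every level has a partner at $+\varepsilon$ or $-\varepsilon$, and $\Delta\le n\varepsilon$. Hence $\kappa\ge1/(2n)$ for every input.

(ii) *Few distinct energies.* The lower bound in Eq. (6) holds for every $O$. It gives $\kappa\ge1/(2|\Lambda|)$, in agreement with the trainability of integer costs found in Ref. [11].

(iii) *The Sherrington–Kirkpatrick model.* Take rationally independent Ising couplings on the complete graph and the input $|+\rangle^{\otimes n}$. A nonzero gap determines a cut and the spin products on its edges, and hence the configuration up to a global flip. Thus $\kappa\le2^{1-n}$, and deep QAOA has a BP for every mixer.

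(iv) *Random product inputs.* For any orthonormal basis $\{|a\rangle\}$, a Haar-random product state $\psi$ of $n$ qubits satisfies $\mathbb E\sum_a|\langle a|\psi\rangle|^4\le(2/3)^n$ [19, Lemma 5]. Suppose that $O$ has simple spectrum and non-degenerate gaps. Markov's inequality gives $\kappa\le(2/3)^{n/4}$ with probability at least $1-(2/3)^{n/2}$. Equation (4) then applies to generators of any length.

(v) *Generators of exponential length.* Let $O$ be a qubit Hamiltonian with simple spectrum and non-degenerate gaps, with lowest and highest eigenvectors $|1\rangle$ and $|N\rangle$. The conditions $M|1\rangle=|N\rangle$ and $M|N\rangle=|1\rangle$ are $4N$ consistent real linear equations for the Pauli coefficients of a Hermitian $M$. They therefore have a solution with at most $4N$ terms. The DLA of $O$ and $M$ has an ideal $\mathfrak{su}(2)$ on these two levels, and the input $|1\rangle$ gives $V=\Delta^2/12$.

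### B. Variance and range of a simple component

Let $R_j=\max\ell_j-\min\ell_j$, and let $h_j$ be the Coxeter number of $\mathfrak g_j$. The algebra $\mathfrak g_j$ has $h_j\operatorname{rk}\mathfrak g_j$ roots, and

$$
\dim\mathfrak g_j=(h_j+1)\operatorname{rk}\mathfrak g_j,\qquad h_j\ge\operatorname{rk}\mathfrak g_j+1 . \tag{10}
$$

**Lemma 1.** *We have $\sum_jR_j\le\Delta$ and $V_j\le R_j^2/[4(h_j+1)]$.*

Ideals of large rank thus contribute little, in whatever representation they act.

### C. Energy ladders

For ideals of small rank we use the fact that root vectors shift the energy by fixed amounts. In each $\mathfrak g_j$, choose a Cartan subalgebra containing $iO_j$. A root vector $e_\beta$ then satisfies $[O,e_\beta]=\omega_\beta e_\beta$ for a real frequency $\omega_\beta$. Choose the positive roots so that their frequencies are nonnegative.

Let $\mathcal J$ be a set of simple ideals, and let $\beta$ run over their positive roots. For $E\in\Lambda$, define $a^\pm_{\mathcal J}(E)$ as the largest value of $\sum_\beta m_\beta\omega_\beta$ over integers $m_\beta\ge0$ such that

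$$
E\pm\sum_\beta m_\beta\omega_\beta\in\Lambda,\qquad\text{and}\qquad E\pm m\,\omega_\beta\in\Lambda\ \text{ for all }\beta\text{ and }0\le m\le m_\beta . \tag{11}
$$

**Lemma 2.** *For every $\mathcal J$,*

$$
\sum_{j\in\mathcal J}R_j\le\sum_{E\in\Lambda}p(E)\big[a^+_{\mathcal J}(E)+a^-_{\mathcal J}(E)\big].
$$

Every ladder in Eq. (11) starts at the same level $E$. This is what allows the input distribution $p$ to control the whole orbit of the state. The proof uses the Poincaré–Birkhoff–Witt filtration, in which raising operators commute up to terms of lower degree, as in Ref. [20].

### D. Galois symmetry of the spectrum

Theorem 2 uses the fact that the levels of a generic Hamiltonian are algebraically indistinguishable.

**Proposition 1.** *For almost every Hamiltonian in the families (a)–(c), the $N$ eigenvalues are distinct, and the Galois group of the characteristic polynomial over $K$ contains the alternating group $A_N$.*

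We prove this auxiliary statement by the classical method of continuing eigenvalues around branch points in the couplings [21, 22]. Write $E_a$ and $|a\rangle$ for the eigenvalues and eigenvectors of $O$.

**Lemma 3.** *Suppose that $N\ge6$ and that the conclusion of Proposition 1 holds. Then $O$ has non-degenerate gaps. If $S$ is a complex linear combination of $r<N$ matrices with entries in $K$, then for each $a$ the vector $(\langle a|S|c\rangle)_{c\ne a}$ is zero or has at least $N-r$ nonzero entries.*

A generator of small length that couples a level to one other level must therefore couple it to almost all of them. The argument is a form of Harris's uniform position principle [22].

---

# Supplemental Information

## S1. Proof of Lemma 1

The $U_j$ in Eq. (1) can be chosen independently, and $\ell$ takes values in an interval of length $\Delta$. Hence $\sum_jR_j\le\Delta$.

We have $\ell_j(U)=\mathrm{Tr}[\rho_jU^\dagger O_jU]$. Conjugating $\rho_j$ by an element of $G_j$ changes neither $R_j$ nor $V_j$. We may therefore assume that $i\rho_j$ and $iO_j$ lie in a common Cartan subalgebra $\mathfrak t$.

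The Weyl group acts on $\mathfrak t$ irreducibly and nontrivially. For a uniformly random element $w$, the vector $wO_j$ thus has mean zero and covariance proportional to the identity. It follows that

$$
\mathrm{Var}_w\big[\mathrm{Tr}[\rho_j\,(wO_j)]\big]=\frac{\mathrm{Tr}[\rho_j^2]\,\mathrm{Tr}[O_j^2]}{\operatorname{rk}\mathfrak g_j}=(h_j+1)V_j .
$$

Each $w$ is realized by a conjugation in $G_j$, so this random variable takes values in an interval of length $R_j$. Its variance is therefore at most $R_j^2/4$. ∎

## S2. Proof of Lemma 2

Put $\mathfrak s=\bigoplus_{j\in\mathcal J}\mathfrak g_j$ and $O_{\mathcal J}=\sum_{j\in\mathcal J}O_j$. The operator $O-O_{\mathcal J}$ commutes with $\mathfrak s$. Decompose each of its eigenspaces into mutually orthogonal irreducible $\mathfrak s$-modules $\mathcal V$, with projectors $P_{\mathcal V}$.

On each $\mathcal V$, the operators $O$ and $O_{\mathcal J}$ differ by a constant, so they have the same spectral width $\Delta_{\mathcal V}$. For $U\in e^{\mathfrak s}$, the operator $U^\dagger O_{\mathcal J}U$ is block diagonal in this decomposition. Hence

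$$
\sum_{j\in\mathcal J}R_j\le\sum_{\mathcal V}\mathrm{Tr}[\rho P_{\mathcal V}]\,\Delta_{\mathcal V}. \tag{S1}
$$

Let $v\in\mathcal V$ be a weight vector. It is an eigenvector of $O$, with some eigenvalue $E$. We claim that

$$
\Delta_{\mathcal V}\le a^+_{\mathcal J}(E)+a^-_{\mathcal J}(E). \tag{S2}
$$

For each positive root $\beta$, let $m^*_\beta$ be the largest $m$ with $e_\beta^mv\ne0$. Then $E+m\omega_\beta\in\Lambda$ for $0\le m\le m_\beta^*$.

Let $\mathcal V^+$ be the span of $v$ and of all vectors obtained from it by applying products of raising operators. This space is already spanned by the products in which each $e_\beta$ occurs at most $m^*_\beta$ times. To see this, use induction on the number of factors. The commutator of two raising operators is zero or a multiple of a raising operator, so reordering a product changes it only by shorter products. If some $e_\beta$ occurs more than $m_\beta^*$ times, move all its occurrences to the right, where they annihilate $v$.

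Since the raising operators preserve $\mathcal V^+$ and all sufficiently long products of them vanish, $\mathcal V^+$ contains a nonzero vector that they all annihilate. As $\mathcal V$ is irreducible, this is its highest weight vector. The highest weight therefore equals the weight of $v$ plus $\sum_\beta m_\beta\beta$, for some integers $0\le m_\beta\le m_\beta^*$.

All $\omega_\beta$ are nonnegative, so the highest weight vector has the largest energy in $\mathcal V$. That energy is $E+\sum_\beta m_\beta\omega_\beta$, and the $m_\beta$ satisfy Eq. (11). It is thus at most $E+a^+_{\mathcal J}(E)$. The same argument with lowering operators shows that the smallest energy is at least $E-a^-_{\mathcal J}(E)$. This proves Eq. (S2).

Finally, expand each trace in Eq. (S1) in an orthonormal basis of weight vectors and apply Eq. (S2) to each vector. The terms $\langle v|\rho|v\rangle$ with energy $E$ add up to $p(E)$. ∎

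## S3. Proof of Theorem 1 and Corollary 1

**Upper bound.** By Eq. (3), $q(t)\le\min\{1,\kappa\Delta/|t|\}$, and $q(t)=0$ for $|t|>\Delta$. Comparing a sum with the integral of a nonincreasing function gives, for every $\omega>0$,

$$
\omega\sum_{m\ge1}q(\pm m\omega)\le\int_0^\Delta\min\{1,\kappa\Delta/t\}\,dt=\Delta\kappa\ln(e/\kappa). \tag{S3}
$$

Apply Lemma 2 to a single ideal $\mathfrak g_j$. Equation (11) implies

$$
a^\pm_{\{j\}}(E)\le\sum_{\beta:\,\omega_\beta>0}\omega_\beta\,\#\{m\ge1:E\pm m\omega_\beta\in\Lambda\}.
$$

Average this over $p$ and use Eq. (S3). Counting both signs, there are at most $h_j\operatorname{rk}\mathfrak g_j\le(h_j+1)^2$ terms, so

$$
R_j\le(h_j+1)^2\,\Delta\,\kappa\ln(e/\kappa).
$$

We also have $R_j\le\Delta$. The geometric mean of the two bounds is $R_j\le(h_j+1)\Delta\sqrt{\kappa\ln(e/\kappa)}$. Substituting it for one factor of $R_j$ in Lemma 1 cancels the Coxeter number:

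$$
V_j\le\frac{R_j\,\Delta}{4}\sqrt{\kappa\ln(e/\kappa)} .
$$

Summing over $j$ with $\sum_jR_j\le\Delta$ gives Eq. (4).

**Lower bound.** Let $\omega$ attain the maximum in Eq. (3). Take the ancilla space $\mathbb C|0\rangle\oplus\mathcal H_S$, where $\mathcal H_S$ is a copy of the system. For each $E\in\Lambda$ with $E+\omega\in\Lambda$, choose a unit eigenvector $\phi_{E+\omega}$ of energy $E+\omega$, and set

$$
T(\psi\otimes|0\rangle)=\phi_{E+\omega}\otimes\psi\qquad\text{whenever }O\psi=E\psi .
$$

Let $T$ vanish on the orthogonal complement of these vectors. Then $T$ is a partial isometry with orthogonal initial and final spaces, and $[O,T]=\omega T$.

The operators $M=T+T^\dagger$, $M'=-i(T-T^\dagger)$ and $M''=TT^\dagger-T^\dagger T$ obey the Pauli commutation relations. The operator $O-\omega M''/2$ commutes with all three. The DLA of $O$ and $M$ therefore has one simple ideal, $\mathfrak{su}(2)$, and the component of $O$ in it is $\omega M''/2$.

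In the state $\rho_S\otimes|0\rangle\langle0|$, the three operators have expectations $(0,0,-q(\omega))$. A Haar-random rotation makes the third component uniform on $[-q(\omega),q(\omega)]$. Hence $V=\omega^2q(\omega)^2/12=\kappa^2\Delta^2/12$. ∎

**Corollary 1.** The two equivalences follow from Eqs. (4) and (5). If the gaps are non-degenerate, the sum defining $q(\omega)$ has at most one term, which gives the upper bound in Eq. (6). For the lower bound, take a most likely level and let $\omega$ lead from it to the farther end of the spectrum, so that $|\omega|\ge\Delta/2$. ∎

## S4. Proof of Proposition 1

Write the family as $O(t)=O^{(0)}+\sum_\mu t_\mu O^{(\mu)}$. Let $F$ be the countable field generated by the algebraic numbers and the entries of $O^{(0)}$ and the $O^{(\mu)}$. For almost every real $t$, the coordinates $t_\mu$ are algebraically independent over $F$. Then $F(t)$ is a rational function field containing $K$.

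Enlarging the base field can only shrink a Galois group. It therefore suffices to treat the $t_\mu$ as indeterminates over $\mathbb C$. Analytic continuation along a loop of complex parameters on which the eigenvalues stay distinct gives an element of the Galois group over $\mathbb C(t)$ [22]. We exhibit loops whose permutations generate a group containing $A_N$. Their existence also shows that the discriminant is a nonzero polynomial.

**Family (a).** Absorb the one-body terms of $H_0$ into the fields, and drop its constant term. Then $H_0=\sum_{uv}\boldsymbol\sigma_u\cdot J_{uv}\boldsymbol\sigma_v$, summed over edges, with nonzero real $3\times3$ matrices $J_{uv}=J_{vu}^{\mathsf T}$.

Choose real unit vectors $\mathbf n_v$ such that, for each $u$, the vectors

$$
\mathbf m_u(x)=\sum_{v\sim u}x_vJ_{uv}\mathbf n_v,\qquad x\in\{\pm1\}^n,
$$

are different for different sign patterns on the neighbors of $u$. Generic $\mathbf n_v$ have this property, because each coincidence is a nontrivial linear condition on them.

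We first label the eigenvalues. Consider fields $\mathbf B_v=b_v\mathbf n_v$ with $b\in\mathbb C^n$ such that the $2^n$ numbers $\sum_vb_vx_v$ are more than $2\|H_0\|$ apart. The field term is a normal matrix, so exactly one eigenvalue of $O$ lies within $\|H_0\|$ of each of these numbers. This labels the eigenvalues by $x$, continuously in $b$. The set of such $b$ is path connected: join two points by a path avoiding finitely many complex hyperplanes, and scale the path up. We may therefore base loops anywhere in this set and compare their permutations through the labels.

Fix a vertex $u$. For $v\ne u$, put $\mathbf B_v=\tau b_v\mathbf n_v$, where the $b_v$ are real and have distinct signed sums. Let $\mathbf B_u=\mathbf B$ range over a compact subset of $\mathbb C^3$, and let $\tau\to\infty$. The eigenvalues form well separated pairs, one for each $x'=(x_v)_{v\ne u}$.

The compression of $H_0+\mathbf B\cdot\boldsymbol\sigma_u$ to the corresponding two-dimensional space is $c(x')+(\mathbf B+\mathbf m_u(x'))\cdot\boldsymbol\sigma$, for a scalar $c(x')$. First-order perturbation theory gives the pair as

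$$
\tau\sum_{v\ne u}b_vx_v+c(x')\pm\sqrt{Q(\mathbf B+\mathbf m_u(x'))}+o(1),
$$

uniformly in $\mathbf B$, where $Q(\mathbf y)=y_1^2+y_2^2+y_3^2$.

For different $\mathbf m$, the quadrics $Q(\mathbf B+\mathbf m)=0$ are distinct irreducible hypersurfaces. Given a pattern $s$ on the neighbors of $u$, there is consequently a loop that avoids all these quadrics, winds once around the one belonging to $s$, and has winding number zero around the others. Base it at $\mathbf B=b_u\mathbf n_u$ with $b_u$ real and large.

For sufficiently large $\tau$, the base point lies in the labeled set and the eigenvalues stay distinct along the loop. The loop exchanges the two members of exactly those pairs in which the neighbors of $u$ show $s$. On labels, it is the reversible gate that flips bit $u$ if and only if its neighbors show $s$.

Products of these gates flip any bit under the control of any Boolean function of its neighbors. They include NOT gates and both CNOT gates along every edge. They therefore include swaps along edges, and by connectivity all permutations of the bits. Since $n\ge3$, some vertex has two neighbors, so they also include a Toffoli gate. Every even permutation of $\{\pm1\}^n$ is a product of NOT, CNOT and Toffoli gates on those $n$ bits [23]. The group thus contains $A_N$.

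**Family (b).** Take $J_{uv}=\tau$ and $\mathbf B_u=\tau\mathbf B'_u$. Then

$$
O/\tau=\sum_{uv\in\Gamma}Z_uZ_v+\sum_u\mathbf B'_u\cdot\boldsymbol\sigma_u+H_0/\tau .
$$

Without the last term this is a family of type (a). Choose finitely many loops for it, with a common base point, whose permutations generate a group containing $A_N$. The eigenvalues are uniformly separated along these loops. For large $\tau$, the last term changes none of the permutations.

**Family (c).** Let $\hat n_u=c_u^\dagger c_u$. The diagonal Hamiltonians $\sum_ub_u\hat n_u+\sum_{u<v}J_{uv}\hat n_u\hat n_v$ with complex coefficients and simple spectrum form a nonempty connected set. On it, the eigenvalues are labeled by occupation patterns.

Take a generic such Hamiltonian and add $g(c_u^\dagger c_v+c_v^\dagger c_u)$. The nontrivial blocks are two-dimensional and are indexed by sets $S$ of $\eta-1$ modes other than $u$ and $v$. Their eigenvalues are

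$$
c_S\pm\sqrt{d_S^2+g^2},\qquad 2d_S=b_u-b_v+\sum_{w\in S}(J_{uw}-J_{vw}),
$$

where $c_S$ does not depend on $g$. The $d_S^2$ are distinct and nonzero.

Take a loop from $g=0$ that encircles $id_S$ and no other zero of the discriminant. It gives the transposition of $S\cup\{u\}$ and $S\cup\{v\}$. Such moves connect all occupation patterns, so these transpositions generate the full symmetric group. ∎

## S5. Proof of Lemma 3 and Theorem 2

**Lemma 3.** A degenerate gap would give a nontrivial relation $\sum_a\nu_aE_a=0$ with integer coefficients, supported on at most four indices. Take $a$ in the support and $b,c$ outside it, which is possible since $N\ge6$. Apply the automorphism $(a\,b\,c)\in A_N$ and subtract. This gives $\nu_a(E_b-E_a)=0$, a contradiction.

Now let $S_1,\dots,S_r$ have entries in $K$, and fix $a$. For $c\ne a$, consider the linear form

$$
f_c(y)=\Big\langle a\Big|\sum_sy_sS_s\Big|c\Big\rangle,\qquad y\in\mathbb C^r .
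$$

The spectral projectors $P_c=\prod_{b\ne c}(O-E_b)/(E_c-E_b)$ have entries in the splitting field. A Galois automorphism $\pi$, applied entrywise, sends $P_c$ to $P_{\pi(c)}$ and fixes each $S_s$.

For a set $\mathcal C$ of indices other than $a$, the rank of $\{f_c\}_{c\in\mathcal C}$ equals the rank of the linear system

$$
\sum_sy_s\,P_aS_sP_c=0\qquad(c\in\mathcal C).
$$

Field automorphisms preserve the rank of a matrix. Hence $\mathcal C$ and $\pi(\mathcal C)$ have the same rank whenever $\pi(a)=a$. The stabilizer of $a$ contains $A_{N-1}$, which is transitive on subsets of each size. The rank therefore depends only on $|\mathcal C|$.

Let $r'\le r$ be the rank of all the $f_c$. Some $r'$ of them span the rest, so any $r'$ of them do. If $r$ of these $N-1$ forms vanish at $y$, they all do. Otherwise at least $N-r$ of them are nonzero. ∎

**Theorem 2.** Fix $O$ satisfying Proposition 1. Since the gaps are non-degenerate, the eigenspace of $\mathrm{ad}_O$ with eigenvalue $E_a-E_b\ne0$ consists of the operators $|a\rangle\langle b|\otimes A$.

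Write a generator as $H=\sum_{a,b}|a\rangle\langle b|\otimes H_{ab}$. Each term with $a\ne b$ is obtained from $H$ by applying a polynomial in $\mathrm{ad}_O$. Since $iO\in\mathfrak g$, each such term lies in the complexification $\mathfrak g_{\mathbb C}$.

Let $\mathfrak g_j$ be a simple ideal with $O_j\ne0$. The orthogonal projection $\Pi_j:\mathfrak g_{\mathbb C}\to(\mathfrak g_j)_{\mathbb C}$ is a Lie algebra homomorphism and commutes with $\mathrm{ad}_O$. The projected generators generate $\mathfrak g_j$, which has trivial center. Some generator $H$ therefore satisfies $[O,\Pi_jH]\ne0$. It follows that for some $a\ne b$,

$$
Y=\Pi_j\big(|a\rangle\langle b|\otimes H_{ab}\big)=|a\rangle\langle b|\otimes A\ne0 .
$$

Because $\Pi_j$ is orthogonal, $\mathrm{Tr}[A^\dagger H_{ab}]=\mathrm{Tr}[Y^\dagger Y]>0$.

Write $H=\sum_{s\le r}S_s\otimes Q_s$ as in the definition of length, and put

$$
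S=\sum_s\mathrm{Tr}[A^\dagger Q_s]\,S_s,\qquad\text{so that}\qquad\langle a|S|c\rangle=\mathrm{Tr}[A^\dagger H_{ac}].
$$

This entry is nonzero for $c=b$. By Lemma 3, it is nonzero on a set $\mathcal C$ of at least $N-r$ indices, with $b\in\mathcal C$ and $a\notin\mathcal C$. For $c\in\mathcal C\setminus\{b\}$, the ideal $(\mathfrak g_j)_{\mathbb C}$ contains the nonzero element

$$
\big[Y^\dagger,\;|a\rangle\langle c|\otimes H_{ac}\big]=|b\rangle\langle c|\otimes A^\dagger H_{ac}.
$$

It also contains $Y^\dagger=|b\rangle\langle a|\otimes A^\dagger$. Thus $E_b-E_c$ is an eigenvalue of $\mathrm{ad}_O$ on $(\mathfrak g_j)_{\mathbb C}$ for at least $N-r$ indices $c\ne b$.

Choose a Cartan subalgebra of $\mathfrak g_j$ containing $iO_j$. Each of these eigenspaces is a sum of root spaces, so it contains a root vector $e_c=|b\rangle\langle c|\otimes A_c$ with $A_c\neq0$. The commutators

$$
[e_c,e_c^\dagger]=|b\rangle\langle b|\otimes A_cA_c^\dagger-|c\rangle\langle c|\otimes A_c^\dagger A_c
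$$

lie in the complexified Cartan subalgebra. They are linearly independent, since only the one indexed by $c$ has a nonzero $(c,c)$ block. Hence $\operatorname{rk}\mathfrak g_j\ge N-r$, and Eq. (10) gives $h_j+1\ge N-r+2$.

Ideals with $O_j=0$ contribute nothing to $V$. Lemma 1 now yields

$$
V\le\frac{\sum_jR_j^2}{4(N-r+2)}\le\frac{\Delta^2}{4(N-r+2)} .
$$

For the last assertion we use the transition graph of quantum control theory [24]. With no ancilla, join $a\ne b$ if some generator has $H_{ab}\ne0$. If there are no edges, $\mathfrak g$ is abelian. Otherwise, Lemma 3 shows that every component with an edge has more than $N-r\ge N/2$ vertices. There is then exactly one such component, of some size $N'>N-r$.

The matrix units of its edges lie in $\mathfrak g_{\mathbb C}$ and generate $\mathfrak{sl}(N')$. All generators preserve this block and are diagonal outside it. Hence $[\mathfrak g,\mathfrak g]\cong\mathfrak{su}(N')$. ∎

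## S6. Proof of Theorem 3

**Splitting the loss.** Put $\varepsilon=2^{-n/(4D)}$ and $\mathcal J=\{j:V_j\ge\varepsilon\Delta^2\}$. Let $\ell'=\sum_{j\in\mathcal J}\ell_j$, and let $\ell''$ be the sum of the other terms. By Lemma 1,

$$
\mathrm{Var}[\ell'']\le\sqrt\varepsilon\,\Delta\sum_j\sqrt{V_j}\le\sqrt\varepsilon\,\Delta\sum_jR_j\le2^{-n/(8D)}\Delta^2 .
$$

Lemma 1 also gives $\sum_{j\in\mathcal J}(h_j+1)\le1/(4\varepsilon)$. The ideals in $\mathcal J$ therefore have at most $\varepsilon^{-2}=2^{n/(2D)}$ roots in total, counting both signs. It remains to bound the right side of Lemma 2.

**Frequencies are signed cuts.** For $x\in\{\pm1\}^n$, let $z_{uv}(x)=x_ux_v$ and $E(x)=\sum_ew_ez_e(x)$. The distribution $p$ is that of $E(x)$ for uniform $x$. For a vertex set $A$, write $\delta(A)$ for its cut and $e(A)$ for its number of internal edges.

Call $\omega\ne0$ *active at $x$* if $E(x)+\omega=E(y)$ for some $y$. In that case

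$$
\omega=2\sum_es_ew_e,\qquad s=\tfrac12\big(z(y)-z(x)\big).
$$

By rational independence, $\omega$ determines $s$. The support of $s$ is a cut, and $s_e=-z_e(x)$ on it.

Any $k$ edges of $\Gamma$ touch at least $2k/D$ vertices, so they contain a forest with at least $k/D$ edges. The signs $z_e(x)$ on a forest are independent and uniform. A frequency whose support has at least $n$ edges is thus active with probability at most $2^{-n/D}$.

Call $x$ *good* if no root of an ideal in $\mathcal J$ has such a frequency active at $x$. By the union bound, $x$ fails to be good with probability at most $2^{-n/(2D)}$. Since $a^+_{\mathcal J}+a^-_{\mathcal J}\le\Delta$, these $x$ contribute at most $2^{-n/(2D)}\Delta$ in Lemma 2.

**Few spins can flip.** Let $x$ be good. For either sign in Eq. (11), take optimal integers $m_\beta$, and write the final energy as $E(y)$. Every nonzero frequency that is used is active at $x$.

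By rational independence, $\frac12(z(y)-z(x))$ is the sum of their vectors $s$, taken with multiplicity. On each edge these vectors have the same sign, and their sum has modulus at most one. Their supports are therefore disjoint. The set $F$ of edges on which $z(y)\ne z(x)$ is thus a disjoint union

$$
F=\bigsqcup_i\delta(A_i),\qquad|\delta(A_i)|<n,\qquad|A_i|\le n/2 .
$$

Put $\lambda=3\sqrt D$ and $\lambda'=\lambda+4$, so that $\lambda'\le D/2$ for $D\ge64$. Applying the eigenvalue assumption to the indicator vector of a set $A$ gives

$$
|\delta(A)|\ge(D-\lambda)|A|\Big(1-\frac{|A|}n\Big),\qquad 2e(A)\ge\frac{D|A|^2}{n}-\lambda|A| . \tag{S4}
$$

The first inequality gives $|A_i|\le4n/D$. Using it again gives $|\delta(A_i)|\ge(D-\lambda')|A_i|$, or equivalently $2e(A_i)\le\lambda'|A_i|$.

Let $W=\bigcup_iA_i$. Every edge of $F$ touches $W$, so $(D-\lambda')\sum_i|A_i|\le|F|\le D|W|$. Hence $\sum_i|A_i|\le2|W|$.

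An edge inside $W$ that lies inside no single $A_i$ would belong to two of the cuts, which is impossible. Therefore $e(W)\le\sum_ie(A_i)$. Together with the second inequality of Eq. (S4), this gives

$$
e(W)\le\lambda'|W|,\qquad|W|\le3\lambda'n/D . \tag{S5}
$$

**The energy change is small.** Let $A\subseteq W$ be the symmetric difference of the $A_i$, so that $F=\delta(A)$. Define the local fields $f_u(x)=\sum_{v\sim u}w_{uv}x_v$. Then

$$
|E(y)-E(x)|=2\Big|\sum_{u\in A}x_uf_u(x)-2\sum_{e\subset A}w_ez_e(x)\Big|\le2\sqrt{|W|}\,\|f(x)\|_2+8e(W).
$$

For uniform $x$ we have $\mathbb E\|f(x)\|_2\le2\sqrt{nD}$. By Eq. (S5), the good configurations contribute at most

$$
2\Big(4n\sqrt{3\lambda'}+\frac{24\lambda'^2n}{D}\Big)\le C'nD^{1/4} \tag{S6}
$$

to the right side of Lemma 2, for an absolute constant $C'$.

**The spectral width is large.** Choose a uniformly random vertex set $A$ and uniform spins outside it. For $u\in A$, let $\xi_u=\sum_{v\sim u,\,v\notin A}w_{uv}x_v$. Align each spin in $A$ with its $\xi_u$, and compare this with the configuration in which all of $A$ is reversed. The two energies differ by $2\sum_{u\in A}|\xi_u|$.

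Each $\xi_u$ is independent of the event $u\in A$ and is a sum of independent symmetric terms. It satisfies $\mathbb E\xi_u^2\ge D/2$ and $\mathbb E\xi_u^4\le3(\mathbb E\xi_u^2)^2$. Hölder's inequality gives $\mathbb E|\xi_u|\ge\sqrt{D/6}$, and hence $\Delta\ge n\sqrt{D/6}$.

The quantity in Eq. (S6) is therefore at most $\sqrt6\,C'D^{-1/4}\Delta$. Adding the contribution of the configurations that are not good proves Eq. (9). ∎
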